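\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\vol}{\mathfrak m}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf Eigenvalues and minimax prediction in functional linear models\\
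with stationary random fields of arbitrary spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar response is regressed on a second order stationary random field
observed on a cube in $\R^d$. The field need not be periodic, and its spectral
measure is arbitrary. We show that the number of eigenvalues of the covariance
operator above a given level equals a capacity of pluripotential type, up to
factors in the count and in the level that depend on $d$ alone. The spectral
measure enters this capacity only through the masses of balls. For sub-Gaussian
regressors and Gaussian errors we deduce the minimax order of the mean squared
prediction error over Sobolev-type ellipsoids of slopes supported in the cube.
It is attained by an estimator that does not use the spectral measure. As
illustrations, the risk is at least of order $n^{-1}(\log n/\log\log n)^d$
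unless the spectral measure is carried by a pluripolar set, and for compactly
supported spectral measures with a polynomial lower mass bound its order
depends on the support only.
\end{abstract}

\noindent{\it Keywords:} Functional linear model, Stationary random field,
Truncated Wiener--Hopf operator, Plurisubharmonic function, Mean squared error
of prediction, Minimax theory.

\section{Introduction}\label{sec:intro}
A functional linear model explains a scalar response $Y$ by a whole curve,
image or space-time record $X$. With $D:=[-1/2,1/2]^d$ it reads
\begin{equation}\label{model}
Y=\int_D\beta(t)X(t)\,dt+\sigma\epsilon,\qquad\sigma>0,
\end{equation}
and the slope $\beta$ is to be estimated from $n$ independent copies of
$(Y,X)$. If $T$ is the covariance operator of $X$, the mean squared prediction
error of an estimator $\widehat\beta$ is
$\Ex\ip{T(\widehat\beta-\beta),\widehat\beta-\beta}$.

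When $\beta$ ranges over an ellipsoid, the minimax order of this error is
governed by the eigenvalues of $T$ relative to the ellipsoid; see \citet{DLM}
for the sequence model and \citet{CY} and \citet{PWX} for regression. The
behaviour of the eigenvalues is usually postulated, as in \citet{CKS} or
\citet{CaJ}. \citet{Jo} proposed to start instead from a structural property of
the regressor, second order stationarity. For $d=1$ he identifies the
eigenfunctions with the trigonometric system, reads off the eigenvalues in the
frequency domain, and obtains minimax rates without prescribing a form of decay.

That identification, his Proposition A.1, needs the covariance function to be
periodic. For the covariance $e^{-|s-t|}$ on $[0,1]$ the image of the constant
function is $2-e^{-s}-e^{s-1}$, which is not constant. Later work in this
direction assumes periodicity explicitly \citep{CoJ,Sp}. We return to the
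question for regressors that are merely stationary, in any dimension:
\emph{how does the spectral measure determine the eigenvalues, and with them
the accuracy of prediction?}

Here $T$ is a truncated Wiener--Hopf operator whose symbol is a measure.
Eigenvalue asymptotics are classical for regular spectral densities
\citep{W1,W2} and for dilated indicator functions \citep{La}. \citet{JAT} study
the effective dimension of kernels on $\R^d$ whose spectral density has a
prescribed decay. For general symbols in one dimension there are Schatten class
criteria \citep[see][]{Be}, which do not resolve fast decay, and \citet{KLMMS}
relate large eigenvalues of Toeplitz matrices to heavy frequency cells, with
logarithmic losses. Pluripotential theory is known to govern related
asymptotic problems, namely the widths of classes of holomorphic functions on a
fixed compact set \citep{Ni,BN} and the growth of balls of holomorphic sections
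\citep{BB}. We know of no earlier estimate that gives the order of the
eigenvalue counting function for arbitrary spectral measures in several
dimensions. Singular measures are natural there: a stationary solution of a
linear differential equation with constant coefficients has its spectrum on an
algebraic set.

Our main result is such an estimate. For a spectral measure $\mu$ and a level
$u>0$ let $r(\omega)$ be the radius at which $r^2\mu(B(\omega,r))$ reaches $u$.
Consider the functions $g\le0$ of a \emph{complex} frequency that lie below
$\log r$ at real frequencies and are plurisubharmonic up to a fixed explicit
term. Let $\capa_\mu(u)$ be the infimum of the phase space volumes of the sets
$\{g<-1\}$. Theorem \ref{th:main} states that
\begin{equation}\label{intro:main}
C^{-1}\capa_\mu(4u)\le\#\{\text{eigenvalues of $T$ above }u\}
\le C\capa_\mu(u/C),
\end{equation}
with one constant $C=C(d)$ for all $\mu$ and all $u$. Two consequences say what
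is left of the periodic picture. The order of the count depends on $\log r$
only up to bounded factors. Moreover, the eigenvalues can still be indexed by
frequencies, provided that complex frequencies are admitted.

The left inequality in \eqref{intro:main} comes from the distance between a
complex exponential and the leading principal components, whose logarithm is a
competitor $g$. For the right inequality we use $g$ as a weight in the
$\bar\partial$-estimate of \citet{Ho}. This yields an operator that differs
from the identity by a Hilbert--Schmidt operator and turns every filter into
one with small variance. The way in which the cut-off error is absorbed goes
back to \citet{DF}; \citet{He} and \citet{Bl} use arguments of this kind to
bound Bergman kernels by volumes of sublevel sets. The radius $r$ is modelled on
the stopping scales of Fefferman and Phong \citep{Fe}. The passage from
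eigenvalues to risks uses standard arguments.

Three limitations should be noted. The capacity is a variational quantity and
not a closed formula. The constants are not sharp. Finally, we treat prediction
only; for a general spectral measure the slope itself need not be identified.

Section \ref{sec:not} introduces the capacity and the assumptions. Section
\ref{sec:gen} contains \eqref{intro:main} and the lower and upper risk bounds,
and Section \ref{sec:ex} gives explicit rates. The proofs are collected in the
Appendix.

\section{Notations and basic assumptions}\label{sec:not}
\paragraph{Second order stationarity.}
The regressor is the restriction to $D$ of a centered, real, measurable random
field on $\R^d$ with
\[
\Ex X(s)X(t)=\int_{\R^d}e^{i\omega\cdot(s-t)}\mu(d\omega),\qquad
\Lambda:=\mu(\R^d)\in(0,\infty).
\]
We write $\ip{\cdot,\cdot}$ and $\|\cdot\|$ for the inner product and norm of
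the complex space $L^2(D)$, and $\hat f(z):=\int f(t)e^{-iz\cdot t}dt$ for
$z\in\C^d$. For any finite nonzero Borel measure $\nu$ on $\R^d$ define the
trace class operator $T_\nu$ on $L^2(D)$ by
\[
\ip{T_\nu f,f}=\int|\hat f|^2d\nu,
\]
so that $T=T_\mu$. Let $N_\nu(u)$ be the number of its eigenvalues larger than
$u>0$, counted with multiplicity.

\paragraph{The capacity.}
With $B(\omega,r)$ the closed Euclidean ball in $\R^d$, the \emph{resolution} of
$\nu$ at level $u$ is
\begin{equation}\label{def:r}
r_{\nu,u}(\omega):=\inf\{r>0:\ r^2\,\nu(B(\omega,r))\ge u\},\qquad\omega\in\R^d.
\end{equation}
This function is $1$-Lipschitz, and $r_{\nu,u}^2\ge u/\nu(\R^d)$. For a complex
frequency $z=x+iy\in\C^d$ put
\begin{gather*}
\varphi(z):=\log\|e^{iz\cdot t}\|=\frac12\sum_{j=1}^d\log\frac{\sinh y_j}{y_j},
\qquad e_z(t):=e^{iz\cdot t-\varphi(z)},\\
\vol(dz):=\prod_{j=1}^d\frac{dx_j\,dy_j}{1+y_j^2}.
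\end{gather*}
The second derivative of a summand of $\varphi$ is
$(y^{-2}-\sinh^{-2}y)/2$, which lies between $1/(6+2y^2)$ and
$\min(1,y^{-2})/2$. Also $0\le\varphi(z)\le\min(|y|^2/4,\sqrt d\,|y|/2)$. The
map sending $z$ to the barycenter of $|e_z|^2$ and to $x$ carries $\vol$ to a
measure comparable with Lebesgue measure on $D\times\R^d$. Thus $\vol$ is, up to
constants, the usual volume in position and frequency.

A smooth real function $\psi$ on $\C^d$ is \emph{plurisubharmonic} if its Levi
form
$\cL\psi(\xi):=\sum_{j,k}\xi_j\bar\xi_k\,\partial^2\psi/\partial z_j\partial\bar z_k$
is nonnegative everywhere. Let $\cG$ be the set of smooth functions
$g:\C^d\to(-\infty,0]$ for which $\varphi+g$ is plurisubharmonic, and define
\begin{equation}\label{def:cap}
\capa_\nu(u):=\inf\bigl\{\vol\{g<-1\}:\ g\in\cG,\ \ g\le\log r_{\nu,u}
\text{ on }\R^d\bigr\}.
\end{equation}
This is a nonincreasing function of $u$, and its definition involves no
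operator.

\paragraph{Regularity conditions.}
Smoothness of the slope is described by a weight $\gamma$ on the frequencies.
\begin{assumption}\label{ass:reg}
The function $\gamma:\R^d\to[1,\infty)$ is even, and for some $q\ge0$ it
satisfies $\gamma(\omega+\xi)\le(1+|\xi|)^q\gamma(\omega)$ for all
$\omega,\xi\in\R^d$.
\end{assumption}
Let $\cF_\gamma$ be the Hilbert space of real $\beta\in L^2(D)$, extended by
zero, with $\|\beta\|_\gamma^2:=(2\pi)^{-d}\int|\hat\beta|^2\gamma<\infty$, and
let $\cF_\gamma^\rho:=\{\beta\in\cF_\gamma:\|\beta\|_\gamma^2\le\rho\}$ for
$\rho>0$. The choice $\gamma\equiv1$ gives a ball of $L^2(D)$. The choice
$\gamma=(1+|\omega|^2)^p$ gives a ball of the functions in $H^p(\R^d)$ supported
in $D$. Anisotropic and mixed smoothness are covered as well. We write
$\mu/\gamma$ for the measure $\gamma^{-1}d\mu$.

\paragraph{Moment assumptions.}
Only the upper risk bound needs more than two moments of $X$. We write
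$X\in\cX_\eta$ if $\Ex\exp\ip{f,X}\le\exp(\eta\ip{Tf,f}/2)$ for all real
$f\in L^2(D)$. Every Gaussian regressor belongs to $\cX_1$.

\section{Optimality in the general case}\label{sec:gen}
\paragraph{The eigenvalues.}
The following theorem is the main result. It is non-asymptotic and imposes no
condition on the measure.
\begin{theo}\label{th:main}
There is a constant $C$, depending only on $d$, such that for every finite
nonzero measure $\nu$ on $\R^d$ and every $u>0$
\[
C^{-1}\capa_\nu(4u)\le N_\nu(u)\le C\capa_\nu(u/C).
\]
\end{theo}
\begin{rem}
By \eqref{cover} below, $D$ may be replaced in the definition of $N_\nu$ by any
bounded Borel set with nonempty interior; $C$ then depends on that set. For
$\tau>0$ the effective dimension and the information gain are
\[
\tr T_\nu(T_\nu+\tau)^{-1}=\int_0^\infty\frac{\tau N_\nu(u)}{(u+\tau)^2}\,du,
\qquad
\log\det(I+T_\nu/\tau)=\int_0^\infty\frac{N_\nu(u)}{u+\tau}\,du .
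\]
Replacing $N_\nu$ by $\capa_\nu$ changes either integral by at most a
dimensional factor. For $d=1$ the first one is the statistical dimension of
\citet{AKM}.\hfill$\square$
\end{rem}

The proof shows that the resolution matters only up to powers.
\begin{prop}[Comparison]\label{pr:comp}
Let $\nu,\nu'$ be finite nonzero measures, $u,u'>0$ and $\theta\in(0,1]$. If
$r_{\nu',u'}\ge\theta\min(1,r_{\nu,u})^{1/\theta}$ on $\R^d$, then
$N_{\nu'}(Cu')\le C\,N_\nu(u/4)$, where $C$ depends only on $d$ and $\theta$.
\end{prop}

For a periodic regressor each eigenvalue is the variance at one frequency. To
state the substitute for this fact, define
\[
\kappa_\nu(z):=\inf\bigl\{\ip{T_\nu f,f}:\ \|f\|=1,\ |\ip{f,e_z}|>1/2\bigr\},
\qquad z\in\C^d.
\]
This is the least variance of a normalized filter that responds to the
frequency $z$. For real $z$ it is a version of the spectrum of \citet{Ca} with
the norm constraint of \citet{CZO}. The next assertion says that the eigenvalues
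are, up to constants in size and index, the decreasing rearrangement of
$\kappa_\nu$.
\begin{prop}[Weyl law]\label{pr:weyl}
There is $C=C(d)$ such that for every finite nonzero $\nu$ and every $u>0$
\[
C^{-1}\vol\{\kappa_\nu>u\}\le N_\nu(u)\le C\,\vol\{\kappa_\nu>u/C\}.
\]
\end{prop}
\begin{rem}
For $d\ge2$ the measure $\vol$ cannot be replaced by Lebesgue measure on the
real frequencies. Let $\nu$ be uniform on the unit sphere, and let $\chi$ be
smooth and supported in the interior of $D$, with $\int\chi>\|\chi\|/2$. The
Fourier transform of $f=(1+\Delta)(\chi e_x)$ vanishes on the sphere, and
$-|x|^{-2}f=(\chi+O(1/|x|))e_x$. Hence $\kappa_\nu(x)=0$ for all large real $x$,
although $T_\nu$ has infinite rank. The missing volume belongs to evanescent
waves, whose role for the Helmholtz equation was pointed out by
\citet{PHM}.\hfill$\square$
\end{rem}

\paragraph{The lower bound.}
The accuracy of prediction is described by
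\begin{equation}\label{def:delta}
\delta_n^*:=\inf_{u>0}\Bigl\{\rho\,u+\frac{\sigma^2}{n}\capa_{\mu/\gamma}(u)\Bigr\}.
\end{equation}
\begin{theo}\label{th:lower}
Consider an $n$-sample from \eqref{model}, where $X$ has spectral measure $\mu$
and $\epsilon$ is standard normal and independent of $X$. Under Assumption
\ref{ass:reg} there is $c=c(d,q)>0$ such that every estimator $\widetilde\beta$
satisfies
\[
\sup_{\beta\in\cF_\gamma^\rho}
\Ex\ip{T(\widetilde\beta-\beta),\widetilde\beta-\beta}\ge c\,\delta_n^*.
\]
\end{theo}

\paragraph{The upper bound.}
We use a spectral cut-off followed by a projection onto the ellipsoid. Let
$\mathbf X:\cF_\gamma\to\R^n$ be the map $\beta\mapsto(\ip{\beta,X_i})_{i\le n}$,
and let $\mathbf Y:=(Y_i)_{i\le n}$. Denote the eigenvalues of the matrix
$\mathbf X\mathbf X^*/n$ by $\widehat s_1\ge\dots\ge\widehat s_n$, and put
$\widehat s_k:=0$ for $k>n$. Let $\widehat k$ be the smallest minimizer of
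$\rho\widehat s_{k+1}+\sigma^2k/n$ over $k\ge0$, and let $\widehat P$ be the
orthogonal projection onto the first $\widehat k$ eigenvectors. The estimator is
the solution of least $\|\cdot\|_\gamma$-norm of
\begin{equation}\label{def:est}
\widehat\beta\in\operatorname*{arg\,min}_{\beta\in\cF_\gamma^\rho}
|\widehat P\mathbf Y-\mathbf X\beta|^2 .
\end{equation}
It depends on $\gamma$, $\rho$ and $\sigma$, but not on $\mu$.
\begin{theo}\label{th:upper}
Consider an $n$-sample from \eqref{model}, where $X\in\cX_\eta$ has spectral
measure $\mu$, $\Ex[\epsilon|X]=0$ and $\Ex[\epsilon^2|X]\le1$. Under Assumption
\ref{ass:reg} there is $C=C(d,q,\eta)$ such that
\[
\sup_{\beta\in\cF_\gamma^\rho}\Ex\ip{T(\widehat\beta-\beta),\widehat\beta-\beta}
\le C\,(\delta_n^*+\rho\Lambda/n).
\]
\end{theo}
\begin{rem}
For fixed $\mu,\gamma,\rho,\sigma$ we have $\liminf_n n\delta_n^*>0$, by Theorem
\ref{th:main} and because $T_{\mu/\gamma}\neq0$. Under the assumptions of both
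theorems $\delta_n^*$ is therefore the minimax rate, without logarithmic loss,
for every spectral measure.\hfill$\square$
\end{rem}

\section{Mean prediction error over Sobolev ellipsoids}\label{sec:ex}
In this section $\gamma=(1+|\omega|^2)^p$ with $p\ge0$, $X\in\cX_\eta$, and
$\epsilon$ is standard normal and independent of $X$. We denote the minimax
prediction error over $\cF_\gamma^\rho$ by $R_n$. The symbols $\lesssim$,
$\gtrsim$ and $\asymp$ refer to large $n$, or small $u$, with everything else
fixed.

\paragraph{Polynomial and exponential decay.}
Let $Q_j:=2\pi(j+[-1/2,1/2)^d)$ for $j\in\Z^d$. For a periodic regressor $\mu$
lives on $2\pi\Z^d$ and the masses $\mu(Q_j)$ are the eigenvalues. The
counterpart of the link condition of \citet{Jo} is therefore that
$\mu(Q_j)/\upsilon_j$ stays between two positive constants, for a given sequence
$\upsilon$. For moderate decay this condition alone fixes the rate.
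\begin{prop}\label{pr:link}
Under this link condition,
\begin{itemize}
\item[(i)] if $\upsilon_j=(1+|j|)^{-2a}$ with $a>d/2$, then
$R_n\asymp n^{-(2p+2a)/(2p+2a+d)}$;
\item[(ii)] if $\upsilon_j=\exp(-|j|^{2a})$ with $0<a\le1/2$, then
$R_n\asymp n^{-1}(\log n)^{d/(2a)}$.
\end{itemize}
\end{prop}
For faster decay the fine structure of $\mu$ matters. A set is \emph{pluripolar}
if some plurisubharmonic function on $\C^d$, in the general upper semicontinuous
sense and not identically $-\infty$, equals $-\infty$ on it.
\begin{prop}\label{pr:polar}
\mbox{}
\begin{itemize}
\item[(i)] If $\mu$ is not carried by a pluripolar set, then
$R_n\gtrsim n^{-1}(\log n/\log\log n)^d$.
\item[(ii)] If $\int\exp(|\omega|^b)\,d\mu<\infty$ for some $b>1$, then
$R_n\lesssim n^{-1}(\log n/\log\log n)^d$.
\end{itemize}
\end{prop}
\begin{rem}
For $d=1$ Proposition \ref{pr:link} returns the prediction rates of \citet{Jo}.
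If $\upsilon_j=\exp(-|j|^{2a})$ with $a>1/2$, the rate
$n^{-1}(\log n)^{d/(2a)}$ remains correct for periodic regressors, but it fails
for every $\mu$ covered by Proposition \ref{pr:polar}(i). For regular densities
on the line, the underlying change in the eigenvalues is due to \citet{W2}.
Part (i) applies whenever $\mu$ has an absolutely continuous component. By
Fubini's theorem it also applies to products of measures with finite logarithmic
energy, such as Cantor measures of arbitrarily small positive
dimension.\hfill$\square$
\end{rem}

\paragraph{Band-limited regressors.}
Call a measure $\mu$ with compact support $K$ \emph{regular} if there are
$b,c>0$ such that $\mu(B(\omega,r))\ge cr^b$ for all $\omega\in K$ and $r\le1$.
Two regular measures with the same support may be mutually singular.
\begin{prop}\label{pr:supp}
If $\mu$ is regular with support $K$, then $R_n\asymp N_\nu(1/n)/n$ for every
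regular $\nu$ with support $K$. Thus the order of $R_n$ depends on $K$ only. If
$K$ is the unit sphere and $d\ge2$, then
$R_n\asymp n^{-1}(\log n/\log\log n)^{d-1}$.
\end{prop}

\appendix
\section{Appendix}
Integrals over $\C^d$ are taken with respect to Lebesgue measure unless another
measure is shown. By the min-max principle, $N_\nu(u)$ is the largest dimension
of a subspace on which $\ip{T_\nu f,f}>u\|f\|^2$ for $f\ne0$. It is also the
smallest codimension of a subspace on which $\ip{T_\nu f,f}\le u\|f\|^2$. Lemmas
\ref{l:disc}--\ref{l:weight} are proved at the end of Section \ref{app:gen}.

We use H\"ormander's theorem in the following form \citep{Ho,De}. Let $\psi$ be
smooth on $\C^d$ with positive definite Levi form, and let
$\alpha=\sum_j\alpha_jd\bar z_j$ be a smooth $\bar\partial$-closed form. Suppose
that a function $h\ge0$ satisfies $|\sum_j\bar\alpha_j\xi_j|^2\le h\,\cL\psi(\xi)$
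at every point and for all $\xi\in\C^d$, and that $\int he^{-\psi}<\infty$. Then
there is $G$ with
\begin{equation}\label{hormander}
\bar\partial G=\alpha\qquad\text{and}\qquad\int|G|^2e^{-\psi}\le\int he^{-\psi}.
\end{equation}

\begin{prop}\label{pr:key}
Let $\nu$ be a finite nonzero measure, $u>0$ and $\theta\in(0,1]$. If $g\in\cG$
satisfies $g\le1+\theta\log r_{\nu,u}$ on $\R^d$, then
$N_\nu(Cu)\le C\,\vol\{g<-1\}$ with $C=C(d,\theta)$.
\end{prop}
\begin{proof}
Put $V:=\{g<-1\}$, $A:=(d+1)3^d/\theta$ and $R:=A+1$. We may assume that
$\vol(V)<\infty$. All constants depend only on $d$ and $\theta$.

\emph{Step 1: a space of entire functions.} Let $\cH$ be the Hilbert space of
entire functions with $\|F\|_\cH^2:=\int|F|^2e^{-2R\varphi}<\infty$. For
$f\in L^2(D)$, Plancherel's theorem in $x$ gives
\begin{equation}\label{embed}
\|\hat f\|_\cH^2=(2\pi)^d\int_D|f(t)|^2\prod_{j=1}^d
\Bigl\{\int_\R e^{2yt_j}\Bigl(\frac{y}{\sinh y}\Bigr)^Rdy\Bigr\}dt
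\le C_1\|f\|^2,
\end{equation}
because $|2t_j|\le1$ and $R\ge2$.

On the polydisc with center $z$ and radii $(1+|y_j|)/2$, the bound on the second
derivatives shows that $\varphi$ exceeds its tangent plane at $z$ by at most
$d$. This tangent plane is the real part of a complex affine function $\ell$.
The mean value inequality for $|Fe^{-R\ell}|^2$ yields
$|F(z)|^2e^{-2R\varphi(z)}\le C\|F\|_\cH^2\prod_j(1+y_j^2)^{-1}$. Consequently
any orthonormal basis $(F_k)$ of $\cH$ satisfies
\begin{equation}\label{kernel}
\sum_k\int_V|F_k|^2e^{-2R\varphi}\le C\,\vol(V).
\end{equation}

\emph{Step 2: cutting out $V$.} Let $\psi:=2R\varphi+2Ag+e^g$ and
$\partial g(\xi):=\sum_j\xi_j\,\partial g/\partial z_j$. Since
$\cL g\ge-\cL\varphi$ and $e^g\le1$,
\[
\cL\psi=2\cL\varphi+2A\,\cL(\varphi+g)+e^g\cL g+e^g|\partial g|^2
\ge\cL\varphi+e^g|\partial g|^2,
\]
and $\cL\varphi$ is positive definite. Fix a smooth $\chi:\R\to[0,1]$ with
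$|\chi'|\le2$ that vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$.

For $F\in\cH$ the form $\alpha:=\bar\partial(\chi(g)F)=F\chi'(g)\bar\partial g$
satisfies the hypothesis of \eqref{hormander} with $h=|F|^2\chi'(g)^2e^{-g}$.
This function vanishes outside $\{-2<g<-1\}$. Let $G$ be the solution of least
norm in $L^2(e^{-\psi})$, which depends linearly on $F$. As $0<e^g\le1$, we
obtain
\[
\int|G|^2e^{-2R\varphi-2Ag}\le C\int_V|F|^2e^{-2R\varphi}.
\]
The function $LF:=\chi(g)F-G$ is entire. Since $g>-2$ wherever $\chi(g)\ne0$,
\begin{equation}\label{L1}
\int|LF|^2e^{-2R\varphi-2Ag}\le C\|F\|_\cH^2 .
\end{equation}
Moreover $F-LF=(1-\chi(g))F+G$ and $g\le0$, so that
$\|F-LF\|_\cH^2\le C\int_V|F|^2e^{-2R\varphi}$. By \eqref{kernel} the
Hilbert--Schmidt norm of $I-L$ on $\cH$ satisfies
\begin{equation}\label{L2}
\|I-L\|_{HS}^2\le C_2\,\vol(V).
\end{equation}

\emph{Step 3: the range of $L$ has small variance.} Put $r:=\min(1,r_{\nu,u})$,
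which is $1$-Lipschitz. For $\omega\in\R^d$ let $P_\omega$ be the polydisc with
center $\omega$ and all radii equal to $r(\omega)/(8\sqrt d)$. On $P_\omega$ we
have $\varphi\le1$, so Lemma \ref{l:disc} and the choice of $A$ give
$e^{-2R\varphi-2Ag}\ge c\,r(\omega)^{-2d-2}$ there. For an entire function $H$
the mean value inequality now gives
\[
|H(\omega)|^2\le C\,r(\omega)^{-2d}\int_{P_\omega}|H|^2
\le C\,r(\omega)^2\int_{P_\omega}|H|^2e^{-2R\varphi-2Ag}.
\]
If $z=x+iy\in P_\omega$, then $|x-\omega|\le r(\omega)/8$. Hence
$r(\omega)\le8r(x)/7$ and $\omega\in B(x,r(x)/2)$. Because $r(x)/2<r_{\nu,u}(x)$,
definition \eqref{def:r} implies
\[
\int_{\{\omega:\,z\in P_\omega\}}r(\omega)^2\,\nu(d\omega)
\le2\,r(x)^2\,\nu(B(x,r(x)/2))\le8u .
\]
Take $H=LF$ and integrate with respect to $\nu$. Fubini's theorem and \eqref{L1}
yield
\begin{equation}\label{L3}
\int|LF|^2d\nu\le C_3\,u\,\|F\|_\cH^2,\qquad F\in\cH .
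\end{equation}

\emph{Step 4: counting.} By \eqref{L2} at most $4C_2\vol(V)$ singular values of
$I-L$ exceed $1/2$. So there is a closed subspace $\cH_0$ of codimension at most
$4C_2\vol(V)$, with orthogonal projection $P_0$, such that
$\|(I-L)P_0\|\le1/2$. The operator $I-(I-L)P_0$ is invertible and agrees with
$L$ on $\cH_0$. Hence $L\cH_0$ has the same codimension as $\cH_0$.

For $F\in\cH_0$ we have $\|F\|_\cH\le2\|LF\|_\cH$. By \eqref{L3} and
\eqref{embed}, every $f\in L^2(D)$ with $\hat f\in L\cH_0$ satisfies
\[
\ip{T_\nu f,f}\le4C_3u\|\hat f\|_\cH^2\le4C_1C_3\,u\,\|f\|^2 .
\]
These $f$ form a subspace of codimension at most $4C_2\vol(V)$, which proves the
assertion.
\end{proof}

\subsection{Proofs of Section \ref{sec:gen}}\label{app:gen}
\paragraph{Proof of the eigenvalue bounds.}
We denote by $\Pi_u$ the orthogonal projection onto the eigenspaces of $T_\nu$
with eigenvalues larger than $u$.

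\begin{proof}[Proof of Theorem \ref{th:main}]
The second inequality follows from Proposition \ref{pr:key} with $\theta=1$. For
the first one we show that $\capa_\nu(u)\le CN_\nu(u/4)$. Put $\Pi:=\Pi_{u/4}$,
$a:=\min\{1/2,u/(3\nu(\R^d))\}$ and
\begin{equation}\label{def:gu}
g_u(z):=\tfrac12\log\bigl(1-(1-a)\|\Pi e_z\|^2\bigr).
\end{equation}
This function is smooth and nonpositive. Furthermore,
$\varphi(z)+g_u(z)=\log\|(I-(1-a)\Pi)^{1/2}e^{iz\cdot t}\|$ is the logarithm of
the norm of a holomorphic map into a Hilbert space, and hence plurisubharmonic.
Thus $g_u\in\cG$.

Define $J:L^2(\nu)\to L^2(D)$ by $Jh:=\int e_\xi\,h(\xi)\,\nu(d\xi)$. Then
$J^*f=\hat f$ and $JJ^*=T_\nu$, so that $\|(I-\Pi)J\|^2\le u/4$. Fix
$\omega\in\R^d$ and $r>r_{\nu,u}(\omega)$, and let $h$ be the indicator of
$B(\omega,r)$ divided by the mass of this ball. Then
$\|h\|^2_{L^2(\nu)}\le r^2/u$. For real $\xi$ we have
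$\|e_\xi-e_\omega\|\le\|(\xi-\omega)\cdot t\|=|\xi-\omega|/\sqrt{12}$. Therefore
\[
\|(I-\Pi)e_\omega\|\le\|e_\omega-Jh\|+\|(I-\Pi)Jh\|
\le\frac r{\sqrt{12}}+\frac r2\le\frac{4r}5 .
\]
Let $r$ decrease to $r_{\nu,u}(\omega)$. As $a\le r_{\nu,u}^2/3$, we get
\[
e^{2g_u(\omega)}\le\|(I-\Pi)e_\omega\|^2+a\le r_{\nu,u}(\omega)^2 .
\]
So $g_u$ competes in \eqref{def:cap}. Finally, $g_u(z)<-1$ implies
$\|\Pi e_z\|^2>1/2$. Lemma \ref{l:berezin} and Markov's inequality give
\begin{equation}\label{volgu}
\vol\{g_u<-1\}\le4(10\pi^2)^dN_\nu(u/4),
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:comp}]
On $\R^d$ the function \eqref{def:gu} satisfies
\[
g_u\le\log\min(1,r_{\nu,u})\le\theta\log(r_{\nu',u'}/\theta)
\le1+\theta\log r_{\nu',u'} .
\]
Apply Proposition \ref{pr:key} to $\nu'$, $u'$ and $g_u$, and use \eqref{volgu}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:weyl}]
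The function $\kappa_\nu$ is upper semicontinuous and hence measurable. If
$\|(I-\Pi_u)e_z\|>1/2$, the normalization of $(I-\Pi_u)e_z$ shows that
$\kappa_\nu(z)\le u$. Thus $\|\Pi_ue_z\|^2\ge3/4$ on $\{\kappa_\nu>u\}$, and
Lemma \ref{l:berezin} gives the first inequality.

For the second, note that $g_u/2\in\cG$. Proposition \ref{pr:key} with
$\theta=1/2$ gives $N_\nu(Cu)\le C\vol\{g_u<-2\}$. If $g_u(z)<-2$, then
$\|(I-\Pi_{u/4})e_z\|<e^{-2}$. Every unit vector $f$ with $|\ip{f,e_z}|>1/2$
then has $\|\Pi_{u/4}f\|>1/2-e^{-2}>1/3$. Hence $\kappa_\nu(z)\ge u/36$, and the
inequality follows.
\end{proof}

\paragraph{Proof of the lower bound.}
Let $Z\in\cF_\gamma$ be defined by $\ip{\beta,Z}_\gamma=\ip{\beta,X}$ for all
$\beta\in\cF_\gamma$, and let $S$ be its covariance operator on $\cF_\gamma$.
Then $\ip{S\beta,\beta}_\gamma=\ip{T\beta,\beta}$. Since $\gamma\ge1$, we have
$\|Z\|_\gamma\le\|X\|$ and $\tr S\le\Lambda$. Let $s_1\ge s_2\ge\dots$ be the
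eigenvalues of $S$, let $\phi_j$ be corresponding orthonormal eigenvectors, and
put $N_S(u):=\#\{j:s_j>u\}$. By Lemma \ref{l:weight} and Theorem \ref{th:main},
the quantity
\begin{equation}\label{deltaS}
\delta_n:=\min_{k\ge0}\Bigl\{\rho s_{k+1}+\frac{\sigma^2k}n\Bigr\}
=\inf_{u>0}\Bigl\{\rho u+\frac{\sigma^2N_S(u)}n\Bigr\}
\end{equation}
agrees with $\delta_n^*$ up to factors depending on $d$ and $q$. It suffices to
prove both risk bounds for $\delta_n$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Fix $k\ge1$ with $s_k>0$ and put $b^2:=\min\{\rho s_k/k,\sigma^2/(4n)\}$. For
$\vartheta\in\{-1,1\}^k$ the slope
$\beta_\vartheta:=b\sum_{j\le k}\vartheta_js_j^{-1/2}\phi_j$ lies in
$\cF_\gamma^\rho$. The functions $s_j^{-1/2}\phi_j$ are orthonormal for the form
$\ip{T\cdot,\cdot}$. By Bessel's inequality the loss at $\beta_\vartheta$ is at
least $\sum_{j\le k}(s_j^{-1/2}\ip{T\widetilde\beta,\phi_j}-b\vartheta_j)^2$.

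If two sign vectors differ in one coordinate, the Kullback--Leibler divergence
between the laws of the sample is $2nb^2/\sigma^2\le1/2$. By Pinsker's
inequality their total variation distance is at most $1/2$. Assouad's lemma
bounds the maximal risk from below by $kb^2/4\ge m_k/16$, where
$m_k:=\min\{\rho s_k,\sigma^2k/n\}$. This bound is trivial if $s_k=0$, and we
put $m_0:=0$.

For the smallest $k\ge0$ with $\rho s_{k+1}\le\sigma^2(k+1)/n$ we have
$\delta_n\le\rho s_{k+1}+\sigma^2k/n=m_{k+1}+m_k$. The maximal risk is therefore
at least $\delta_n/32$.
\end{proof}

\paragraph{Proof of the upper bound.}
We need the following result of \citet{KL}. Let $W$ be a centered random element
of a separable Hilbert space with trace class covariance $\Sigma$, such that
$\Ex\exp\ip{h,W}\le\exp(\eta\ip{\Sigma h,h}/2)$ for all $h$. Let $\widehat\Sigma$
be the mean of $n$ independent copies of $W\otimes W$. Then for $x\ge1$, with
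probability at least $1-e^{-x}$,
\begin{equation}\label{KLineq}
\|\widehat\Sigma-\Sigma\|\le C_\eta\bigl(\sqrt{\|\Sigma\|a_x}+a_x\bigr),
\qquad a_x:=(\tr\Sigma+x\|\Sigma\|)/n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\widehat S:=\mathbf X^*\mathbf X/n=n^{-1}\sum_iZ_i\otimes Z_i$ and
$h:=\widehat\beta-\beta$. The vector $\mathbf X\widehat\beta$ is the projection
of $\widehat P\mathbf Y$ onto the compact convex set $\mathbf X\cF_\gamma^\rho$,
which contains $\mathbf X\beta$. Hence
$|\mathbf Xh|\le|\widehat P\mathbf Y-\mathbf X\beta|$. Since $\widehat P$ depends
on the regressors only,
\[
\Ex[\ip{\widehat Sh,h}_\gamma\mid X_1,\dots,X_n]
\le\frac{|(I-\widehat P)\mathbf X\beta|^2+\sigma^2\widehat k}n
\le\min_{k\ge0}\Bigl\{\rho\widehat s_{k+1}+\frac{\sigma^2k}n\Bigr\}.
\]
Let $Q$ be the projection onto the orthogonal complement of
$\phi_1,\dots,\phi_k$. Then $\widehat s_{k+1}\le\|Q\widehat SQ\|$. Integrating
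\eqref{KLineq} for $W=QZ$ gives $\Ex\widehat s_{k+1}\le C(s_{k+1}+\Lambda/n)$.
Thus
\begin{equation}\label{insample}
\Ex\ip{\widehat Sh,h}_\gamma\le C(\delta_n+\rho\Lambda/n).
\end{equation}

Let $M\ge1$ be a constant and $\tau:=M\Lambda/n$. Since $\|h\|_\gamma^2\le4\rho$,
the loss never exceeds $4\rho\Lambda$, so we may assume that $n\ge M$. Apply
\eqref{KLineq} to $W=(S+\tau)^{-1/2}Z$ with $x=n/M$. Here $\|\Sigma\|\le1$ and
$a_x\le2/M$. If $M=M(\eta)$ is large, then with probability at least
$1-e^{-n/M}$ we have $S-\widehat S\le(S+\tau)/2$, that is,
$S\le2\widehat S+\tau$. It follows that
\[
\Ex\ip{Sh,h}_\gamma\le2\,\Ex\ip{\widehat Sh,h}_\gamma+4\rho\tau
+4\rho\Lambda e^{-n/M}.
\]
Now use \eqref{insample} and $e^{-n/M}\le M/n$.
\end{proof}

\paragraph{Technical assertions.}
The first lemma is a form of the two constants theorem. The second is an
estimate of a type familiar for Toeplitz operators on the Hardy space
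\citep{Lu}.

\begin{lem}\label{l:disc}
Let $g$ be as in Proposition \ref{pr:key}, let $\omega\in\R^d$, and let
$\min(1,r_{\nu,u}(\omega))\le r\le1$. Then $g\le2+3^{-d}\theta\log r$ on the
polydisc with center $\omega$ and radii $r/(8\sqrt d)$.
\end{lem}
\begin{proof}
For $r=1$ this follows from $g\le0$. Otherwise $r_{\nu,u}(\omega)\le r$. On the
closed polydisc with twice the radii, the plurisubharmonic function
$v:=\varphi+g-2$ is nonpositive. At the real points of this polydisc
$\varphi=0$ and $r_{\nu,u}\le2r$, so that $v\le\theta\log r$ there.

Let $w\le0$ be continuous on the closed unit disc and subharmonic inside, with
$w\le-s\le0$ on $[-1,1]$. In either half disc the harmonic measure of $[-1,1]$
at $\zeta$ is $1-\frac2\pi|\arg\frac{1+\zeta}{1-\zeta}|$, which is at least
$1/3$ for $|\zeta|\le1/2$. Hence $w\le-s/3$ for $|\zeta|\le1/2$. Applying this
to $v$ in one variable after the other gives $v\le3^{-d}\theta\log r$ on the
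smaller polydisc. Finally, $g\le v+2$.
\end{proof}

\begin{lem}\label{l:berezin}
Every orthogonal projection $\Pi$ of finite rank $N$ on $L^2(D)$ satisfies
$\int\|\Pi e_z\|^4\,\vol(dz)\le(10\pi^2)^dN$.
\end{lem}
\begin{proof}
Let $p_y:=|e_{iy}|^2$. For $d=1$ and $y>0$,
\[
p_y(t)=\frac{2y}{1-e^{-2y}}\,e^{-2y(t+1/2)}\le(1+2y)\,e^{-2y(t+1/2)},
\]
and $(1+2y)^2\le5(1+y^2)$. For $h\in L^2(D)$ Hilbert's inequality therefore
gives
\[
\int_0^\infty\Bigl|\int_Dhp_y\Bigr|^2\frac{dy}{1+y^2}
\le\frac52\int_D\int_D\frac{|h(s)||h(t)|}{(s+\frac12)+(t+\frac12)}\,ds\,dt
\le\frac{5\pi}2\|h\|^2 .
\]
The range $y<0$ is symmetric. Taking tensor products, we obtain in dimension $d$
\begin{equation}\label{laplace}
\int_{\R^d}\Bigl|\int_Dhp_y\Bigr|^2\prod_j\frac{dy_j}{1+y_j^2}\le(5\pi)^d\|h\|^2 .
\end{equation}
Let $k(s,t)$ be the kernel of $\Pi$, extended by zero, and put
$h_v(w):=k(w-v/2,w+v/2)$. Each $h_v$ is supported in $D$, and
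$\int_{\R^d}\|h_v\|^2dv=N$. Moreover
\[
\|\Pi e_z\|^2=\ip{\Pi e_z,e_z}
=\int_{\R^d}e^{ix\cdot v}\Bigl\{\int_Dh_v\,p_y\Bigr\}dv .
\]
Square this identity and integrate, using Plancherel's theorem in $x$ and then
\eqref{laplace} in $y$.
\end{proof}

\begin{lem}\label{l:weight}
Under Assumption \ref{ass:reg} there is $C=C(d,q)$ such that for all $u>0$
\[
C^{-1}N_{\mu/\gamma}(Cu)\le N_S(u)\le C\,N_{\mu/\gamma}(u/C).
\]
\end{lem}
\begin{proof}
For a bounded Borel set $U$ let $N_\nu(u;U)$ be the counting function of the
form $\int|\hat f|^2d\nu$ on $L^2(U)$. It does not change when $U$ is
translated. If $U$ is covered by $k$ translates of $U'$, then
\begin{equation}\label{cover}
N_\nu(ku;U)\le k\,N_\nu(u;U').
\end{equation}
Indeed, cut $f$ along a fixed partition into pieces $f_i$ supported in these
translates. Imposing $N_\nu(u;U')$ linear conditions on each piece ensures
$\int|\hat f_i|^2d\nu\le u\|f_i\|^2$, and $|\hat f|^2\le k\sum_i|\hat f_i|^2$.

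Choose a smooth $\chi\ne0$ supported in $D/2$ with $\hat\chi\ge0$, and put
$h_\pm:=\gamma^{\pm1/2}*\hat\chi$. By Assumption \ref{ass:reg} the ratios
$h_\pm/\gamma^{\pm1/2}$ are bounded above and below by positive constants
depending on $d$ and $q$. Each $h_\pm$ is the Fourier transform of a
distribution supported in $D/2$.

Complexify $\cF_\gamma$, which leaves $N_S$ unchanged. The Fourier multiplier
$h_+$ maps $\cF_\gamma$ into $L^2(2D)$, and $h_-$ maps $L^2(D/2)$ into
$\cF_\gamma$. Up to constant factors both maps preserve the norms, and both
match the form $\int|\hat\beta|^2d\mu$ on $\cF_\gamma$ with the form
$\int|\hat f|^2d(\mu/\gamma)$ on $L^2$. Hence
$N_{\mu/\gamma}(Cu;D/2)\le N_S(u)\le N_{\mu/\gamma}(u/C;2D)$, and \eqref{cover}
finishes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}
By the three theorems of Section \ref{sec:gen},
$R_n\asymp\inf_u\{u+N_{\mu/\gamma}(u)/n\}$. In particular
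\begin{equation}\label{rate}
\min\bigl\{n^{-1/2},\,N_{\mu/\gamma}(n^{-1/2})/n\bigr\}\lesssim R_n
\lesssim N_{\mu/\gamma}(1/n)/n .
\end{equation}
It remains to estimate counting functions. We begin with two simple bounds.

\begin{lem}\label{l:simple}
There is $C=C(d)$ such that for every finite nonzero $\nu$ and $u>0$ the
following holds.
\begin{itemize}
\item[(a)] $\#\{j:\nu(Q_j)\ge Cu\}\le C\,N_\nu(u)$.
\item[(b)] Let $r>0$ and let $k\ge1$ be an integer. Suppose that
$\nu(Q_j\setminus B(0,r))\le u$ for all $j$ and that
$\nu(\R^d)(2\sqrt d\,r/k)^{2k}\le u$. Then $N_\nu(Cu)$ is at most the dimension
of the space of polynomials of degree less than $k$ restricted to the support of
$\nu$. In particular $N_\nu(Cu)\le k^d$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Fix $r_0$ with $2+3^{-d}\log r_0<-1$. If $C$ is large and $\nu(Q_j)\ge Cu$,
then $Q_j$ contains a point $\omega$ with $r_0^2\nu(B(\omega,r_0))\ge4u$. By
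Lemma \ref{l:disc} every competitor for $\capa_\nu(4u)$ is below $-1$ on the
polydisc around $\omega$ with radii $r_0/(8\sqrt d)$. These polydiscs have equal
$\vol$-measure and bounded overlap. Now apply Theorem \ref{th:main}.

(b) Let $\nu'$ be the restriction of $\nu$ to the complement of $B(0,r)$. A ball
of radius one meets at most $2^d$ cubes $Q_j$. So either $\nu'=0$, or
$r_{\nu',2^{d+1}u}\ge1$ and $g=0$ is a competitor. By Theorem \ref{th:main},
$\|T_{\nu'}\|\le Cu$. Require the Taylor polynomial of $\hat f$ at zero, of
degree less than $k$, to vanish on the support of $\nu$. At the points of the
support in $B(0,r)$ we then have
$|\hat f|\le\|f\|(\sqrt d\,r/2)^k/k!\le\|f\|(2\sqrt d\,r/k)^k$. Hence
$\ip{T_\nu f,f}\le(C+1)u\|f\|^2$ on a subspace whose codimension is at most the
stated dimension.
\end{proof}

\paragraph{Polynomial and exponential decay.}
In the next two proofs $\nu:=\mu/\gamma$ and $l:=\log(1/u)$.

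\begin{proof}[Proof of Proposition \ref{pr:link}]
The masses $\nu(Q_j)$ are comparable with $\upsilon_j(1+|j|)^{-2p}$. Put
$m:=u^{-1/(2p+2a)}$ in case (i) and $m:=l^{1/(2a)}$ in case (ii). Lemma
\ref{l:simple}(a) gives $N_\nu(u)\gtrsim m^d$. In both cases $m\gtrsim l$, so
Lemma \ref{l:simple}(b) applies with $r$ a large multiple of $m$ and $k$ of the
order of a large multiple of $r$. Thus $N_\nu(u)\asymp m^d$, and minimizing
$u+m^d/n$ gives the rates.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:polar}]
(i) For integers $k\ge1$ consider the compact sets
\[
E_k:=\{\omega\in B(0,k):\ \nu(B(\omega,r))\ge r^d/k\text{ for all }r\le1\}.
\]
The derivative of Lebesgue measure with respect to $\nu$ is finite $\nu$-almost
everywhere \citep[Chapter 2]{Ma}, so the union of these sets carries $\nu$.
Countable unions of pluripolar sets are pluripolar. Hence some $E=E_k$ is not
pluripolar.

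The regularized relative extremal function of $E$ in the ball $\{|z|<2k\}$ is
then strictly negative \citep[Chapter 4]{Kl}. Consequently there is $\theta_E>0$
such that every continuous plurisubharmonic $w\le0$ on this ball satisfies
$\max_{|z|\le k}w\le\theta_E\max_Ew$.

Let $g$ compete for $\capa_\nu(u)$, and put $M(s):=\max_{|z|\le s}(\varphi+g)$,
so that $M(s)\le\sqrt d\,s/2$. For small $u$ we have
$r_{\nu,u}\le(ku)^{1/(d+2)}$ on $E$. The choice $w=\varphi+g-\sqrt d\,k$ gives
$M(k)\le-cl$ for small $u$, with $c>0$ independent of $g$ and $u$. By Hadamard's
three circles theorem $M(s)$ is convex in $\log s$. Interpolating between the
radii $k$ and $2s$ yields
\[
M(s)\le-\frac{c\,l\log2}{\log(2s)}+\sqrt d\,s,\qquad s\ge k .
\]
The right side is below $-1$ for $s=c'l/\log l$ with $c'$ and $u$ small. Since
$\varphi\ge0$, the set $\{g<-1\}$ then contains the complex ball of radius $s$,
whose $\vol$-measure is of order $s^d$. Thus
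$\capa_\nu(u)\gtrsim(l/\log l)^d$. Now use Theorem \ref{th:main} and
\eqref{rate}.

(ii) By Markov's inequality, Lemma \ref{l:simple}(b) applies for small $u$ with
$r=(2l)^{1/b}$ and $k=\lceil Cl/\log l\rceil$, if $C$ is large. Hence
$N_\nu(u)\lesssim(l/\log l)^d$, and \eqref{rate} gives the assertion.
\end{proof}

\paragraph{Band-limited regressors.}
\begin{proof}[Proof of Proposition \ref{pr:supp}]
Let $\nu$ and $\nu'$ be regular with support $K$, let $b$ be the exponent of
$\nu$, and fix $a>0$. For small $u$,
\[
r_{\nu,4u}\le\dist(\cdot,K)+Cu^{1/(b+2)},\qquad
r_{\nu',u^{2a}}\ge\max\{\dist(\cdot,K),\,cu^{a}\}.
\]
So the hypothesis of Proposition \ref{pr:comp} holds for the levels $4u$ and
$u^{2a}$, with a small $\theta$ that does not depend on $u$. Hence
$N_{\nu'}(u^a)\le N_{\nu'}(Cu^{2a})\lesssim N_\nu(u)$. Exchanging the measures
and replacing $a$ by $1/a$ gives $N_{\nu'}(u^a)\asymp N_\nu(u)$. By Lemma
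\ref{l:simple}(b) these functions are $O((\log1/u)^d)$. Since $\mu/\gamma$ is
regular with support $K$, the first assertion follows from \eqref{rate}.

For the sphere we may therefore take $\nu$ to be the uniform distribution. The
polynomials of degree less than $k$, restricted to the sphere, form a space of
dimension $\asymp k^{d-1}$. With $l=\log(1/u)$, Lemma \ref{l:simple}(b) gives
$N_\nu(u)\lesssim(l/\log l)^{d-1}$.

Conversely, let $k\ge2$. Each element of that space extends to a harmonic
polynomial $P$ of degree less than $k$, and expansion in spherical harmonics
gives $|P(\omega)|\le Ck^d(1+|\omega|)^{k-1}\|P\|_{L^2(\nu)}$. With
$\sinc x:=x^{-1}\sin x$ define $f$ by
\[
\hat f(\omega):=P(\omega)\prod_{j=1}^d\sinc^k\Bigl(\frac{\omega_j}{2k}\Bigr).
\]
Then $f$ is supported in $D$. From $|\sinc(x/2k)|\le4k/(1+|x|)$ we obtain
$\|f\|\le k^{Ck}\|P\|_{L^2(\nu)}$. On the sphere the product is bounded below
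uniformly in $k$, so that $\ip{T_\nu f,f}\ge c\|P\|_{L^2(\nu)}^2$. Hence
$N_\nu(k^{-C'k})\gtrsim k^{d-1}$, which is the matching lower bound.
\end{proof}

\end{document}
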